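\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Discrete-Time LQ Stochastic Games with Random Coefficients:\\
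A Short Proof of the Riccati Representation of Open-Loop Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the feedback theorem of Wu, Li and Meng for finite-horizon two-person non-zero-sum linear quadratic (LQ) stochastic difference games with random coefficients. Under their boundedness and convexity assumptions, if the non-symmetric stochastic Riccati equations are solvable and the matrices inverted in them have bounded inverses, then the game has exactly one open-loop Nash equilibrium, and it is given by the Riccati feedback. The proof removes the last stage from the first-order condition and finds a condition of the same form with one stage fewer. This step is an equivalence, so existence, uniqueness and the feedback formula come together, without a maximum principle or a forward-backward system. The same step yields their stationarity conditions and the sufficiency of their Lyapunov-type criterion. The necessity of that criterion fails in general; we prove it when the closed-loop transition matrices are invertible.
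\end{abstract}

\noindent\textbf{Keywords:} Open-loop Nash equilibrium; Random coefficients; Non-symmetric Riccati equation; Backward elimination

\section{Introduction}

LQ games are among the few dynamic games whose equilibria can be written down. In an open-loop Nash equilibrium, each player minimizes a cost while the control process of the opponent is held fixed. Such an equilibrium can often be generated by a state feedback. The gains solve non-symmetric Riccati equations, whose solutions do not represent the players' values. The usual route to these equations therefore passes through adjoint processes.

In continuous time, the non-zero-sum theory goes back to Starr and Ho \cite{SH}. Sun and Yong \cite{SY} described stochastic open-loop equilibria by forward-backward equations and studied their closed-loop representations.

In discrete time, H\"am\"al\"ainen \cite{Ha} treated deterministic games by an augmented representation and gave a recursive algorithm for the open-loop solution. The standard Riccati theorem is in Ba\c{s}ar and Olsder \cite[Theorem 6.2]{BO}; see also Freiling, Jank and Abou-Kandil \cite{FJA}, and the concise recent account of Salizzoni et al.\ \cite[Section 2.1]{SHNK}. Li, Qi and Lv \cite{LQL} proved a maximum principle for a stochastic game with unequal information. Random coefficients and multiplicative noise were treated by Wu, Li and Meng \cite{WLM}. Their main result, \cite[Theorem 4.5]{WLM}, constructs an open-loop equilibrium in feedback form from stochastic Riccati equations.

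The simplest argument we know of for theorems of this kind has five steps:
\begin{enumerate}
\item[(1)] expand the costs to obtain a first-order condition;
\item[(2)] construct an adjoint process for each player;
\item[(3)] sum by parts over the horizon to obtain a coupled forward-backward system;
\item[(4)] verify that an affine ansatz solves this system, which gives existence;
\item[(5)] show by induction that every solution has that affine form, which gives uniqueness.
\end{enumerate}
This is the scheme summarized in \cite{SHNK}. Steps (1)--(4) are carried out in \cite{WLM}, where uniqueness is stated at the end of the proof.

\textbf{This paper keeps step (1) and replaces steps (2)--(5) by one equivalence between consecutive horizons.} Its contributions are the following.
\begin{itemize}
\item We prove the feedback theorem of \cite{WLM}, including uniqueness, under the hypotheses of that paper (Theorem~\ref{thm:main}). These include the bounded invertibility required in \cite[Remark 4.4]{WLM}, which cannot be omitted (Example~\ref{ex}(a)). The proof consists of Lemmas~\ref{lem:first} and~\ref{lem:last} and one substitution. It quotes no result on games or optimal control.
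\item We deduce from the same lemmas the stationarity theorem \cite[Theorem 4.1]{WLM} and the sufficiency half of the Lyapunov-type criterion \cite[Theorem 4.7]{WLM}. The necessity half of the latter is false as stated (Example~\ref{ex}(b)). We give an exact criterion in its place, and recover the stated one when the closed-loop transition matrices are invertible.
\end{itemize}

Several ingredients are not new. Step (1) is classical and is \cite[Theorem 3.3]{WLM} in this setting; we reprove it. Reading a Riccati recursion as block Gaussian elimination is a familiar idea in optimal control. For deterministic games, it is noted in \cite[Section 3.3]{SHNK}, with reference to Benenati and Grammatico \cite{BG}, that a non-symmetric terminal matrix defines a variational problem whose solution reproduces the first stages of a longer game. There this is a consequence of the Riccati theorem. Here we establish the shortening directly and use it to prove the theorem.

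Section~2 states the game. Section~3 derives the first-order condition and removes its last stage. Section~4 proves the feedback theorem and then treats the companion results. Section~5 concludes, and the Appendix compares our notation with that of \cite{WLM}.

\section{Problem Statement}

Fix an integer $N\ge1$ and put $\cT=\{0,\dots,N-1\}$. Let $\omega_0,\dots,\omega_{N-1}$ be real random variables, let $\cF_k=\sigma(\omega_0,\dots,\omega_k)$, and let $\cF_{-1}$ be trivial. Write $\E_{k-1}=\E[\,\cdot\mid\cF_{k-1}]$. As in \cite{WLM},
\[
\E_{k-1}\omega_k=0,\qquad \E_{k-1}\omega_k^2=1,\qquad \E\omega_k^4<\infty,
\]
although only the middle condition will be used. For $r\in\{2,\infty\}$, a vector- or matrix-valued process $f$ belongs to $L^r_{\mathbb F}$ if $f_k\in L^r(\cF_{k-1})$ for every $k$. Relations between random variables hold almost surely.

The players choose $u\in\mathcal U=L^2_{\mathbb F}(\cT;\R^m)$ and $v\in\mathcal V=L^2_{\mathbb F}(\cT;\R^l)$. We call such a pair admissible and write $\pi_k=\binom{u_k}{v_k}$. The state starts at $x_0=\xi\in\R^n$ and obeys
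\[
x_{k+1}=A_kx_k+B_ku_k+C_kv_k+b_k+(D_kx_k+E_ku_k+F_kv_k+\sigma_k)\omega_k .
\]
We absorb the noise into the coefficients by setting
\[
\bA_k=A_k+\omega_kD_k,\quad \bB_k=B_k+\omega_kE_k,\quad
\bC_k=C_k+\omega_kF_k,\quad \bb_k=b_k+\omega_k\sigma_k,
\]
so that
\begin{equation}\label{eq:state}
x_{k+1}=\bA_kx_k+(\bB_k\ \ \bC_k)\pi_k+\bb_k,\qquad k\in\cT.
\end{equation}
The costs are
\begin{align*}
\mathcal J_1(\xi;u,v)=\tfrac12\E\Big\{&\langle G_Nx_N+2g_N,x_N\rangle\\
&+\sum_{k\in\cT}\big[\langle Q_kx_k+2q_k,x_k\rangle+2\langle L_kx_k,u_k\rangle
+\langle R_ku_k+2\rho_k,u_k\rangle\big]\Big\},\\
\mathcal J_2(\xi;u,v)=\tfrac12\E\Big\{&\langle H_Nx_N+2h_N,x_N\rangle\\
&+\sum_{k\in\cT}\big[\langle P_kx_k+2p_k,x_k\rangle+2\langle M_kx_k,v_k\rangle
+\langle S_kv_k+2\theta_k,v_k\rangle\big]\Big\}.
\end{align*}
The following assumptions are those of \cite{WLM}.

\begin{ass}\label{a1}
$A,B,C,D,E,F\in L^\infty_{\mathbb F}$ and $b,\sigma\in L^2_{\mathbb F}$.
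\end{ass}

\begin{ass}\label{a2}
$Q,P,L,M,R,S\in L^\infty_{\mathbb F}$ and $q,p,\rho,\theta\in L^2_{\mathbb F}$. Also $G_N,H_N\in L^\infty(\cF_{N-1})$ and $g_N,h_N\in L^2(\cF_{N-1})$. The matrices $Q_k,P_k,R_k,S_k,G_N,H_N$ are symmetric.
\end{ass}

\begin{ass}\label{a3}
For some $\delta>0$ and all $k\in\cT$,
\[
G_N,H_N\succeq0,\qquad R_k,S_k\succeq\delta I,\qquad
Q_k\succeq L_k^\top R_k^{-1}L_k,\qquad P_k\succeq M_k^\top S_k^{-1}M_k .
\]
\end{ass}

All integrability below comes from two consequences of $\E_{k-1}\omega_k^2=1$. For $\zeta\in L^2(\cF_{k-1})$ and $\eta\in L^2(\cF_k)$,
\begin{equation}\label{eq:int}
\E|\omega_k\zeta|^2=\E|\zeta|^2,\qquad
\big|\E_{k-1}[\omega_k\eta]\big|^2\le\E_{k-1}|\eta|^2 .
\end{equation}
In particular, an admissible pair has $x\in L^2_{\mathbb F}$ and finite costs.

\begin{pro}\label{pro}
Given $\xi\in\R^n$, find an open-loop Nash equilibrium, that is, an admissible pair $(u,v)$ such that $u$ minimizes $\mathcal J_1(\xi;\cdot,v)$ over $\mathcal U$ and $v$ minimizes $\mathcal J_2(\xi;u,\cdot)$ over $\mathcal V$.
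\end{pro}

\section{Variational Condition for Nash Equilibrium and Its Last Stage}

Fix an admissible pair $\pi$ with state $x$. Stack the gradients of the two running costs, with respect to the state and to each player's own control:
\[
\alpha_k=\begin{pmatrix}Q_kx_k+L_k^\top u_k+q_k\\ P_kx_k+M_k^\top v_k+p_k\end{pmatrix},
\qquad
\beta_k=\begin{pmatrix}L_kx_k+R_ku_k+\rho_k\\ M_kx_k+S_kv_k+\theta_k\end{pmatrix}.
\]
Put $\cA_k=\diag(\bA_k,\bA_k)$ and $\cB_k=\diag(\bB_k,\bC_k)$. For a direction $w=\binom{w^1}{w^2}\in\mathcal U\times\mathcal V$, define $z=\binom{z^1}{z^2}\in L^2_{\mathbb F}$ by
\begin{equation}\label{eq:z}
z_0=0,\qquad z_{k+1}=\cA_kz_k+\cB_kw_k .
\end{equation}
Thus $z^i$ is the change in the state when player $i$ alone deviates by $w^i$. For $0\le k\le N$ and an $\R^{2n}$-valued $\eta\in L^2(\cF_{k-1})$, consider the linear functional
\[
\cI_k[\eta](w)=\E\Big[\sum_{j<k}\big(\langle\alpha_j,z_j\rangle+\langle\beta_j,w_j\rangle\big)
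+\langle\eta,z_k\rangle\Big].
\]
We write $\cI_k[\eta]\equiv0$ if it vanishes for all $w$. Since $z_0=0$, we always have $\cI_0[\eta]\equiv0$. Finally, put $G=\binom{G_N}{H_N}$ and $g=\binom{g_N}{h_N}$.

\begin{lem}\label{lem:first}
Under Assumptions \ref{a1}--\ref{a3}, $\pi$ is an open-loop Nash equilibrium if and only if $\cI_N[Gx_N+g]\equiv0$.
\end{lem}

\begin{proof}
If player $i$ alone deviates by $\varepsilon w^i$, the state becomes $x+\varepsilon z^i$, and $\mathcal J_i$ changes by $\varepsilon d_i(w^i)+\frac12\varepsilon^2\kappa_i(w^i)$. The linear terms satisfy $d_1(w^1)+d_2(w^2)=\cI_N[Gx_N+g](w)$. By Assumption~\ref{a3},
\[
\kappa_1=\E\Big[\langle G_Nz^1_N,z^1_N\rangle+\sum_{k\in\cT}
\Big(\langle(Q_k-L_k^\top R_k^{-1}L_k)z^1_k,z^1_k\rangle
+\big|R_k^{-1/2}(R_kw^1_k+L_kz^1_k)\big|^2\Big)\Big]\ge0,
\]
and likewise $\kappa_2\ge0$. So the change is nonnegative for all real $\varepsilon$ exactly when $d_i(w^i)=0$. As $w^1$ and $w^2$ vary independently, the lemma follows.
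\end{proof}

\begin{lem}[Removing the last stage]\label{lem:last}
Under Assumptions \ref{a1} and \ref{a2}, for $k\in\cT$ and $\R^{2n}$-valued $\eta\in L^2(\cF_k)$,
\[
\cI_{k+1}[\eta]\equiv0
\quad\Longleftrightarrow\quad
\beta_k+\E_{k-1}[\cB_k^\top\eta]=0
\ \text{ and }\
\cI_k\big[\alpha_k+\E_{k-1}[\cA_k^\top\eta]\big]\equiv0 .
\]
\end{lem}

\begin{proof}
Both conditional expectations lie in $L^2(\cF_{k-1})$ by \eqref{eq:int}. Insert \eqref{eq:z} in $\langle\eta,z_{k+1}\rangle$ and condition on $\cF_{k-1}$:
\[
\cI_{k+1}[\eta](w)=\cI_k\big[\alpha_k+\E_{k-1}[\cA_k^\top\eta]\big](w)
+\E\big\langle\beta_k+\E_{k-1}[\cB_k^\top\eta],\,w_k\big\rangle .
\]
The first term is linear in $(w_0,\dots,w_{k-1})$ and does not involve $w_k$. The second involves only $w_k$, which is arbitrary in $L^2(\cF_{k-1})$.
\end{proof}

\section{Stochastic Riccati Equations and Hamiltonian Systems}

\subsection{Riccati Equations and the Feedback Theorem}

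Let $T_{k+1}\in L^\infty(\cF_k)$ and $\phi_{k+1}\in L^2(\cF_k)$ take values in $\R^{2n\times n}$ and $\R^{2n}$. For $\eta=T_{k+1}x_{k+1}+\phi_{k+1}$, the state equation \eqref{eq:state} turns the two vectors of Lemma~\ref{lem:last} into
\begin{equation}\label{eq:affine}
\begin{aligned}
\alpha_k+\E_{k-1}[\cA_k^\top\eta]&=\Delta_kx_k+\sL_k^\top\pi_k+\Theta_k,\\
\beta_k+\E_{k-1}[\cB_k^\top\eta]&=\Gamma_kx_k+\Upsilon_k\pi_k+\Phi_k,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:coef}
\begin{aligned}
\Delta_k&=\tbinom{Q_k}{P_k}+\E_{k-1}[\cA_k^\top T_{k+1}\bA_k],\\
\sL_k^\top&=\diag(L_k^\top,M_k^\top)+\E_{k-1}[\cA_k^\top T_{k+1}(\bB_k\ \ \bC_k)],\\
\Theta_k&=\tbinom{q_k}{p_k}+\E_{k-1}[\cA_k^\top(T_{k+1}\bb_k+\phi_{k+1})],\\[1ex]
\Gamma_k&=\tbinom{L_k}{M_k}+\E_{k-1}[\cB_k^\top T_{k+1}\bA_k],\\
\Upsilon_k&=\diag(R_k,S_k)+\E_{k-1}[\cB_k^\top T_{k+1}(\bB_k\ \ \bC_k)],\\
\Phi_k&=\tbinom{\rho_k}{\theta_k}+\E_{k-1}[\cB_k^\top(T_{k+1}\bb_k+\phi_{k+1})].
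\end{aligned}
\end{equation}
These are the coefficients of \cite{WLM}; see the Appendix. They are $\cF_{k-1}$-measurable and do not depend on $\xi$ or $\pi$. The four matrices are bounded because $\E_{k-1}\omega_k^2=1$, and $\Theta_k,\Phi_k$ are square integrable by \eqref{eq:int}.

The non-symmetric stochastic Riccati equation and its accompanying backward equation are
\begin{equation}\label{eq:ric}
\left\{
\begin{aligned}
T_k&=\Delta_k-\sL_k^\top\Upsilon_k^{-1}\Gamma_k,&\qquad T_N&=G,\\
\phi_k&=\Theta_k-\sL_k^\top\Upsilon_k^{-1}\Phi_k,&\qquad \phi_N&=g.
\end{aligned}
\right.
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, suppose that \eqref{eq:ric} has a solution $T\in L^\infty_{\mathbb F}$, $\phi\in L^2_{\mathbb F}$, with every $\Upsilon_k$ almost surely invertible. Let $\xi\in\R^n$.
\begin{enumerate}
\item[\rm(a)] An admissible pair $\pi$ with state $x$ is an open-loop Nash equilibrium if and only if, for every $k\in\cT$,
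\begin{equation}\label{eq:fb}
\pi_k=-\Upsilon_k^{-1}(\Gamma_kx_k+\Phi_k).
\end{equation}
\item[\rm(b)] If the inverses $\Upsilon_k^{-1}$ are essentially bounded, Problem~\ref{pro} has exactly one solution. It is the pair generated from $x_0=\xi$ by \eqref{eq:fb} and \eqref{eq:state}.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $(V_k)$ be the statement $\cI_k[T_kx_k+\phi_k]\equiv0$. By Lemma~\ref{lem:last} and \eqref{eq:affine}, $(V_{k+1})$ is equivalent to
\[
\Gamma_kx_k+\Upsilon_k\pi_k+\Phi_k=0
\quad\text{and}\quad
\cI_k[\Delta_kx_k+\sL_k^\top\pi_k+\Theta_k]\equiv0 .
\]
The first condition is \eqref{eq:fb} at time $k$. When it holds, the bracket in the second equals $T_kx_k+\phi_k$, by \eqref{eq:ric}. Hence
\[
(V_{k+1})\quad\Longleftrightarrow\quad (V_k)\ \text{ and }\ \eqref{eq:fb}\text{ at time }k .
\]
Now $(V_0)$ always holds, and by Lemma~\ref{lem:first}, $(V_N)$ says that $\pi$ is an equilibrium. This proves (a).

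(b) Equations \eqref{eq:fb} and \eqref{eq:state} determine $\pi_0,x_1,\pi_1,\dots$ in turn. If $x_k\in L^2(\cF_{k-1})$, then $\pi_k\in L^2(\cF_{k-1})$, and so $x_{k+1}\in L^2(\cF_k)$. Thus exactly one admissible pair satisfies \eqref{eq:fb}, and (a) applies.
\end{proof}

\begin{rmk}
Part (b) is \cite[Theorem 4.5]{WLM} together with uniqueness, and its proof is now complete. The induction runs over statements about one fixed control pair, which is why it gives both directions at once. If the inverses are unbounded, (a) still decides the problem: an equilibrium exists exactly when the control generated by \eqref{eq:fb} is square integrable.
\end{rmk}

\subsection{Stationarity Conditions and Closed-Loop Representations}

The results of this subsection were not used above. The first is \cite[Theorem 4.1]{WLM}. It also identifies $T_kx_k+\phi_k$, along the equilibrium, with the usual adjoint process.

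\begin{cor}\label{cor:smp}
Under Assumptions \ref{a1}--\ref{a3}, let $\pi$ be admissible, and define $Y\in L^2_{\mathbb F}$ by
\begin{equation}\label{eq:adj}
Y_N=Gx_N+g,\qquad Y_k=\alpha_k+\E_{k-1}[\cA_k^\top Y_{k+1}].
\end{equation}
Then $\pi$ is an open-loop Nash equilibrium if and only if
\begin{equation}\label{eq:stat}
\beta_k+\E_{k-1}[\cB_k^\top Y_{k+1}]=0,\qquad k\in\cT.
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main}(b), the Hamiltonian system \eqref{eq:state}, \eqref{eq:adj}, \eqref{eq:stat} with $x_0=\xi$ has exactly one solution $(\pi,x,Y)$ in $L^2_{\mathbb F}$, and $Y_k=T_kx_k+\phi_k$.
\end{cor}

\begin{proof}
Start from Lemma~\ref{lem:first} and apply Lemma~\ref{lem:last} with $\eta=Y_N,\dots,Y_1$. This gives the equivalence. Since $\pi$ determines $x$ and $Y$, unique solvability follows from Theorem~\ref{thm:main}(b). By \eqref{eq:affine}, \eqref{eq:ric} and \eqref{eq:fb}, the process $T_kx_k+\phi_k$ satisfies \eqref{eq:adj}, so it equals $Y$.
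\end{proof}

Next we drop the invertibility of $\Upsilon_k$. Let $\Pi\in L^\infty_{\mathbb F}(\cT;\R^{(m+l)\times n})$ and $\Sigma\in\mathcal U\times\mathcal V$. For each $\xi$, the rule $\pi_k=\Pi_kx_k+\Sigma_k$ generates an admissible pair, whose state we denote by $x^\xi$. Following \cite{SY,WLM}, call $(\Pi,\Sigma)$ a \emph{closed-loop representation} if this pair is an open-loop Nash equilibrium for every $\xi$. Keep the formulas \eqref{eq:coef}, but replace \eqref{eq:ric} by the Lyapunov-type recursion
\begin{equation}\label{eq:lyap}
T_k=\Delta_k+\sL_k^\top\Pi_k,\qquad \phi_k=\Theta_k+\sL_k^\top\Sigma_k,\qquad T_N=G,\quad\phi_N=g .
\end{equation}
By the bounds noted after \eqref{eq:coef}, it always defines $T\in L^\infty_{\mathbb F}$ and $\phi\in L^2_{\mathbb F}$.

\begin{thm}\label{thm:lyap}
Under Assumptions \ref{a1}--\ref{a3}, with $T,\phi$ given by \eqref{eq:lyap}, the pair $(\Pi,\Sigma)$ is a closed-loop representation if and only if
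\begin{equation}\label{eq:exact}
(\Gamma_k+\Upsilon_k\Pi_k)x^\xi_k+\Phi_k+\Upsilon_k\Sigma_k=0
\qquad\text{for all }k\in\cT,\ \xi\in\R^n .
\end{equation}
In particular, it is sufficient that
\begin{equation}\label{eq:strong}
\Gamma_k+\Upsilon_k\Pi_k=0,\qquad \Phi_k+\Upsilon_k\Sigma_k=0,\qquad k\in\cT .
\end{equation}
Condition \eqref{eq:strong} is also necessary if the matrices $K_j=\bA_j+(\bB_j\ \ \bC_j)\Pi_j$, $0\le j\le N-2$, are almost surely invertible.
\end{thm}

\begin{proof}
Along the closed loop, \eqref{eq:lyap} gives $\Delta_kx_k+\sL_k^\top\pi_k+\Theta_k=T_kx_k+\phi_k$. With $(V_k)$ defined as before, Lemma~\ref{lem:last} and \eqref{eq:affine} show that $(V_{k+1})$ is equivalent to $(V_k)$ together with $\Gamma_kx_k+\Upsilon_k\pi_k+\Phi_k=0$. Lemma~\ref{lem:first} now gives the criterion \eqref{eq:exact}.

For the last assertion, note that $x^\xi_k-x^0_k=K_{k-1}\cdots K_0\,\xi$, the empty product being $I$. Use \eqref{eq:exact} for $\xi=0$ and for the $n$ coordinate vectors. This gives $(\Gamma_k+\Upsilon_k\Pi_k)K_{k-1}\cdots K_0=0$. Invertibility yields the first equation of \eqref{eq:strong}, and \eqref{eq:exact} then yields the second.
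\end{proof}

In \cite[Theorem 4.7]{WLM}, \eqref{eq:strong} is said to be necessary with no condition on the $K_j$. The argument there treats $x_k$ as arbitrary, whereas in discrete time the state may be confined to a proper subspace. The next example shows that the extra hypotheses in Theorem~\ref{thm:main}(b) and in the last assertion of Theorem~\ref{thm:lyap} cannot be dropped.

\begin{exa}\label{ex}
Take $N=n=2$ and $m=l=1$, with $\omega_0,\omega_1$ independent and uniform on $[-\sqrt3,\sqrt3]$. Let $R_k=S_k=1$ and
\[
B_1=\binom10,\qquad C_1=\binom01,\qquad
G_2=\begin{pmatrix}1&c\\c&4\end{pmatrix},\qquad
H_2=\begin{pmatrix}4&c\\c&1\end{pmatrix},
\]
where $c$ is $\cF_0$-measurable and $|c|\le2$. Coefficients not mentioned are zero. In both cases below, Assumptions \ref{a1}--\ref{a3} hold, $x_1=0$ for all $\xi$ and all controls, and
\[
\Upsilon_0=I,\qquad
\Upsilon_1=\begin{pmatrix}2&c\\c&2\end{pmatrix},\qquad
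\Gamma_1=\begin{pmatrix}1&c\\c&1\end{pmatrix}A_1 .
\]

(a) Let $c=2-|\omega_0|$, $\rho_1=-1$ and $\theta_1=1$. Then $\Upsilon_1$ is almost surely invertible. Since $\cA_0=\cA_1=0$, \eqref{eq:ric} is solved by $T_0=T_1=0$ and $\phi=0$. Formula \eqref{eq:fb} gives $\pi_1=|\omega_0|^{-1}(1,-1)^\top$, which is not square integrable. By Theorem~\ref{thm:main}(a), the game has no equilibrium.

(b) Instead let $c=2$ and $A_1=I$. Both costs are nonnegative, and they vanish at $\pi=0$ for every $\xi$. So $(\Pi,\Sigma)=(0,0)$ is a closed-loop representation. But $\Upsilon_1$ has rank one and $\Gamma_1$ has rank two, so no matrix $\Pi_1$ satisfies $\Gamma_1+\Upsilon_1\Pi_1=0$.
\end{exa}

\section{Conclusion}

When the Riccati equations are solvable, the first-order condition for an open-loop Nash equilibrium splits into the feedback law at the last stage and a condition of the same form on a shorter horizon. The Riccati equations record how the terminal term changes in this step. Repeating the step proves the feedback theorem of \cite{WLM}, with uniqueness, under Assumptions \ref{a1}--\ref{a3} and bounded invertibility of the $\Upsilon_k$. The randomness of the coefficients enters only through one conditional expectation per stage.

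\appendix
\section*{Appendix. Correspondence with the Notation of Wu, Li and Meng}

In the block notation of \cite[Appendix A]{WLM},
\[
\cA_k=\tilde A_k+\omega_k\tilde D_k,\qquad
\cB_k=\Lambda^1_k+\omega_k\Lambda^3_k,\qquad
(\bB_k\ \ \bC_k)=\Lambda^2_k+\omega_k\Lambda^4_k .
\]
The first summands in the six lines of \eqref{eq:coef} are $\Lambda^5_k$, $\Lambda^{6\top}_k$, $\lambda^1_k$, $\Lambda^6_k\boldsymbol I_n$, $\Lambda^7_k$ and $\lambda^2_k$. Expanding \eqref{eq:coef} in powers of $\omega_k$ gives the expressions $\Delta(T_{k+1}),\dots,\Phi(T_{k+1},\phi_{k+1})$ of \cite[Appendix B]{WLM}. For instance,
\begin{align*}
\Upsilon_k=\Lambda^7_k&+\Lambda^{1\top}_k\E_{k-1}[T_{k+1}]\Lambda^2_k
+\Lambda^{1\top}_k\E_{k-1}[T_{k+1}\omega_k]\Lambda^4_k\\
&+\Lambda^{3\top}_k\E_{k-1}[T_{k+1}\omega_k]\Lambda^2_k
+\Lambda^{3\top}_k\E_{k-1}[T_{k+1}\omega_k^2]\Lambda^4_k .
\end{align*}

We have corrected the following misprints. In the printed formula for $\sL(T_{k+1})$, the matrix $T_{k+1}$ must be transposed for the products to be defined. For $\phi$ we use the compact equation of \cite{WLM}, since its expanded form omits some transposes. In the Lyapunov-type theorem, we read $\Pi_k,\Sigma_k$ for $\Pi_{k+1},\Sigma_{k+1}$, and we let $T$ and $\phi$ take values in $\R^{2n\times n}$ and $\R^{2n}$, as their terminal conditions require.

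\end{document}
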